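# Deterministic Online Server Allocation: Improved Ratios, and Asymptotically Tight Bounds for Large Farms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the web server farm problem, $k$ servers are shared among arbitrarily many sites, a server that changes sites loses one time step, and demands are known $L$ steps ahead. Benefit task systems generalize this problem to arbitrary states and nonnegative transition benefits. Jayram, Kimbrel, Krauthgamer, Schieber and Sviridenko showed that the optimal randomized competitive ratio is $1+1/L$. Their deterministic bounds have the form $1+(c+o(1))/L$, with $c=1$ from below and $c=4$ from above.

We raise the lower constant to $4/e>1.47$ and reduce the upper one to $7/4$. For the web server farm problem we then determine the effect of the number of servers. A deterministic algorithm attains the ratio $1+1/L$ if and only if $L+1$ divides $k$. For fixed $k$ and $L\to\infty$, the constant lies between $1+1/(2k+1)$ and $1+1/k$. As $k\to\infty$, the optimal deterministic ratio is $1+(1+o(1))/L$, uniformly in $L$.

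## 1. INTRODUCTION

A hosting provider earns revenue by keeping its servers at sites that have demand. A reassigned server is out of service for a while, so the provider has to plan ahead, and it has only a short forecast to plan with. Jayram et al. [6] modeled this situation as the *web server farm problem*, and placed it in the wider framework of *benefit task systems*.

With random bits the problem is well understood. An algorithm with lookahead $L$ can give up one step in every $L+1$, at a random offset, and act optimally in between. Its competitive ratio is $1+1/L$, which is the best possible [6]. A deterministic algorithm cannot hide which steps it will give up. The bounds of [6] leave open whether this affects the first-order term of the ratio at all. For $L>1$ they also leave open whether having many servers makes up for the lack of randomness. We answer both questions affirmatively.

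### Our results

Let $r(L)$ be the optimal deterministic competitive ratio for benefit task systems with lookahead $L\ge1$. Let $r(k,L)\le r(L)$ be the same quantity for farms with $k$ servers and arbitrarily many sites. Throughout we write

$$n=L+1,\qquad E_j=(1+1/j)^{j+1}.$$

The sequence $E_j$ decreases strictly from $E_1=4$ to its limit $e$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $r(L)$, previous bounds [6] | $1+\frac1L+\frac1{L^2+1}$ | $(1+\frac1L)(L+1)^{1/L}$; also $1+\frac4{L-7}$ for $L\ge8$ |
| $r(L)$ | $1+\frac4{nE_n-4}=1+\frac{4/e-o(1)}L$ | $1+\frac7{4L-7}$ for $L\ge4$; $2$ for $L=3$ |
| $r(k,L)$, $L+1$ divides $k$ | $1+\frac1L$ | $1+\frac1L$ |
| $r(k,L)$, $k$ fixed, $L\to\infty$ | $1+\frac{E_k/e-o(1)}L$ | $1+\frac{1+1/k+o(1)}L$ |
| $r(k,L)$, all $k$ and $L$ | $1+\frac1L$ | $1+\frac{1+O(k^{-1/3})}L$ |

**Table 1: Previous and new bounds**

For benefit task systems, our lower bound improves on [6] for every $L\ge2$, and our upper bound does so for every $L\ge3$. The two leading constants now differ by a factor below $1.19$, compared with $4$ before. We do not determine the exact constant. The lower bound already holds for a farm with one server.

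For farms with many servers the bounds meet. The main tool is an exchange argument for flows, which lets us extend the plans of the servers a few at a time while keeping up with the offline optimum. We also show that $r(k,L)>1+1/L$ whenever $L+1$ does not divide $k$.

### Related work

The closest work is [6]. Besides the bounds in Table 1, it shows that $r(1)=4$, and it obtains ratio $2$ for $L=1$ and even $k$ by alternating two groups of servers. Our Theorem 7 extends the latter result to every lookahead. We use three ideas from that paper: the flow formulation, intermittent resets, and an adversary that cuts off the demand of the site chosen by the algorithm. Garg and Pichkhadze [5] extended the results of [6] to online decoding of Markov models of higher order and diameter. In the setting considered here, their deterministic bounds are those in the first row of Table 1.

Staggered planning windows also appear in Averaging Fixed Horizon Control [9], which averages several solutions and hence uses fractional allocations. Lin, Goel and Wierman [8] use averaging for convex costs and randomization for nonconvex ones. Our allocations are deterministic and integral.

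The algorithm of Section 4 is guided by the offline optimum of the input seen so far, in the spirit of work function algorithms [2]. Lemma 1 is a standard consequence of flow decomposition [1], related to the exchange properties of discrete convex analysis [10]. The threshold in Theorem 5 is the classical one for oscillation of delay difference equations [4, 7]. Recurrences of a similar kind underlie the lower bounds of $4$ in online scheduling [3, 11].

**Organization.** Section 2 defines the problems, and Section 3 collects the facts about flows. Section 4 gives the algorithm for benefit task systems, and Section 5 the lower bounds. Section 6 treats farms with multiple servers.

## 2. THE PROBLEMS

**The web server farm problem.** There are $k$ servers and $s$ sites. At step $t\in\{1,\dots,\tau\}$, site $i$ has demand $d_{i,t}\ge0$ and pays $b_{i,t}\ge0$ per unit served. An allocation consists of nonnegative integers $a_{i,t}$ with $\sum_i a_{i,t}\le k$ and $a_{i,0}=0$. Its benefit at step $t$ is

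$$\sum_i b_{i,t}\min\{d_{i,t},a_{i,t-1},a_{i,t}\}.$$

With lookahead $L$, the vector $a_t$ is chosen knowing the input through step $t+L$.

**The benefit task system problem.** There is a finite set $U_t$ of states for each time $t$, with $U_0=\{s_0\}$. At step $t$ the algorithm moves to any $s_t\in U_t$ and collects $B(s_{t-1},s_t)\ge0$. When it moves, it knows the states and benefits through step $t+L$. A farm is the special case in which the states are allocations.

In both problems we extend the input past $\tau$ by steps of zero benefit. We write $\mathrm{ON}$ for the online benefit and $\mathrm{OFF}$ for the optimal offline benefit. An algorithm has *loss rate* at most $\gamma$ if $\mathrm{ON}\ge(1-\gamma)\mathrm{OFF}$ on every input. For $\gamma<1$ this means that its competitive ratio is at most $1/(1-\gamma)$. In particular, loss rate $1/n$ corresponds to ratio $1+1/L$.

## 3. FLOWS FOR THE WEB SERVER FARM PROBLEM

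We use a variant of the network of [6]. Layer $t\ge1$ has a node $(i,t)$ for each site $i$. There are two kinds of arcs for each step $t\ge2$.

- There are $k$ parallel *service arcs* from $(i,t-1)$ to $(i,t)$, each of capacity one. The $j$th has weight $b_{i,t}(\min\{d_{i,t},j\}-\min\{d_{i,t},j-1\})$.
- There is an *idle arc*, of weight zero and unbounded capacity, from every node of layer $t-1$ to every node of layer $t$.

All flows are integral, and we regard a flow as a collection of paths, called its *units*. Its total weight is denoted by $\operatorname{wt}$. The units of a flow *from layer $t$* start at arbitrary nodes of that layer unless their starts are specified.

The weights of parallel service arcs are nonincreasing in $j$. Hence, if $a_{t-1}$ and $a_t$ place at least as many servers at every site as a flow has units there, the benefit at step $t$ is at least the weight of the flow on the arcs of step $t$. Conversely, an allocation gives a flow of the same value by routing its productive servers along the best service arcs. So $\mathrm{OFF}$ is the maximum weight of a $k$-unit flow from layer $1$ to any layer $t\ge\tau$.

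We will attach *sinks* to the network. These are extra nodes with incoming arcs of unbounded capacity and no outgoing arcs.

**Lemma 1.** *Let $f$ and $g$ be flows from layer $t$ to the sinks. Suppose that $f$ delivers at least $p$ more units than $g$ to a sink $\sigma$. Then there are flows $f',g'$ from layer $t$ to the sinks with $f'+g'=f+g$, such that the starts and deliveries of $g'$ arise from those of $g$ by $p$ operations. Each operation adds a delivery at $\sigma$ and does one of the following:*

*(a) it adds a start at a node of layer $t$;*

*(b) it cancels a delivery at a sink to which $g$ delivers more than $f$.*

**Proof.** Form a multigraph with $|f(A)-g(A)|$ copies of each arc $A$, directed forward if $f(A)>g(A)$ and backward otherwise. Out-degree exceeds in-degree only at nodes of layer $t$ where $f$ has more starts, and at sinks where $g$ has more deliveries. At $\sigma$, in-degree exceeds out-degree by at least $p$.

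Decompose the multigraph into arc-disjoint cycles and paths, each path leading from a node with excess out-degree to a node with excess in-degree. Let $h$ be the signed sum of $p$ of the paths that end at $\sigma$. Put $g'=g+h$ and $f'=f-h$. On every arc both values lie between those of $f$ and $g$, so both flows are feasible. ∎

## 4. A DETERMINISTIC ONLINE ALGORITHM FOR BENEFIT TASK SYSTEMS

Our algorithm gives up the benefit of occasional *reset* steps. It differs from the reset algorithm of [6] in two ways. It prices a step by the increase of the offline optimum at that step, and it selects resets by a rule under which these prices telescope.

The parameters are integers $a\ge1$, $h\ge0$ and a real $\gamma>0$ such that

$$L=2a-1+h,\qquad h\le a,\qquad \gamma h\le1,\qquad \gamma(L+1+h)-\gamma^2h(h+1)\ge2. \tag{1}$$

**Lemma 2.** *Assume (1). For all nonnegative $z_a,\dots,z_L$ there is an integer $g\in[a,L]$ with*

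$$z_g\le\gamma\sum_{u=a}^{\min\{L,\,g+a-1\}}z_u .$$

**Proof.** For $a\le u\le L$ let $p_u=\gamma\bigl(1-\gamma(u-2a+1)^+\bigr)$, where $y^+=\max\{y,0\}$. By (1), these numbers are nonnegative and

$$\sum_u p_u=\gamma(a+h)-\gamma^2h(h+1)/2\ge1 .$$

We have $p_g=\gamma$ for $g\le2a-1$. Since $u-a\le L-a\le2a-1$, it follows that $\sum_{g\le u-a}p_g=\gamma(u-2a+1)^+$. Therefore $p_u\le\gamma\sum_{g>u-a}p_g$. Multiplying by $z_u$ and summing over $u$ gives

$$\sum_g p_gz_g\le\sum_g p_g\cdot\gamma\sum_{u=a}^{\min\{L,\,g+a-1\}}z_u .$$

Some $g$ with $p_g>0$ thus satisfies the claim. ∎

Let $W(t)$ be the optimal offline benefit of steps $1,\dots,t$, with $W(0)=0$. Put $x_t=W(t)-W(t-1)\ge0$. The algorithm sets $t_0=0$, and its $i$th iteration, starting at time $t_i$, is as follows.

**Step 1:** Apply Lemma 2 to $z_u=x_{t_i+u}$ and set $t_{i+1}=t_i+g$.

**Step 2:** Find a path of maximum benefit from any state at time $t_i$ to any state at time $t_{i+1}-1$.

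**Step 3:** Move to the first state of this path at step $t_i$, and then follow the path. For $i=0$ the first state is $s_0$ and no move is needed.

An iteration uses the input only through step $t_i+L$. It requires optimal paths for prefixes and intervals of the input. These can be found in polynomial time when the states are listed explicitly, and also for farms.

**Theorem 3.** *Under (1), the algorithm has loss rate at most $\gamma$. Consequently $r(3)\le2$, and*

$$r(L)\le1+\frac7{4L-7}\qquad\text{for all }L\ge4 .$$

**Proof.** A path attaining $W(t_{i+1}-1)$ collects at most $W(t_i)$ by time $t_i$. The path of Step 2 therefore has benefit at least $W(t_{i+1}-1)-W(t_i)$. Summing over the iterations,

$$\mathrm{ON}\ge\mathrm{OFF}-\sum_{i\ge0}x_{t_{i+1}} .$$

Step 1 guarantees that

$$x_{t_{i+1}}\le\gamma\bigl(W(t_{i+1}+a-1)-W(t_i+a-1)\bigr).$$

These bounds sum to at most $\gamma\,\mathrm{OFF}$, which proves the first claim.

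For $L=3$ take $a=2$, $h=0$ and $\gamma=1/2$. For $L\ge4$ take $\gamma=7/(4L)$. Let $h$ be an integer of the same parity as $L+1$ with $|h+\frac12-\frac{2L}7|\le1$, and let $a=(L+1-h)/2$. Then $h\ge0$, and $3h\le\frac{6L}7+\frac32\le L+1$, so $h\le a$.

The number $z=\gamma(h+\frac12)$ satisfies $|z-\frac12|\le\gamma\le\frac7{16}$. Hence $\gamma h\le1$, and

$$\gamma(L+1+h)-\gamma^2h(h+1)=2+\frac\gamma2+\frac{\gamma^2}4-\Bigl(z-\frac12\Bigr)^2\ge2+\frac\gamma2-\frac{3\gamma^2}4\ge2 .$$

So (1) holds, and the ratio is at most $1/(1-\gamma)=1+7/(4L-7)$. ∎

## 5. LOWER BOUNDS FOR DETERMINISTIC ONLINE ALGORITHMS

Both of our lower bounds use the following farm instances, constructed against a given deterministic algorithm. There are $k(\tau+1)$ sites. At step $u$ every site pays the same amount $x_u\ge0$, with $x_1=0$. All demands equal $1$, with one exception: if the algorithm first places a server at a site at step $t$, that site has demand $0$ from step $t+n$ on.

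The data of step $u$ are not revealed until the algorithm has made its move at step $u-n$. So this construction is legitimate, and $x_u$ may also depend on the moves through step $u-n$.

Call a site *served* at step $u$ if it has demand $1$ at that step and holds a server at both $u-1$ and $u$. Let $k-\ell_u$ be the number of served sites, and put $X=\sum_u x_u$. At least $k$ sites are never used by the algorithm, so

$$\mathrm{OFF}\ge kX,\qquad \mathrm{ON}=kX-\sum_u\ell_ux_u .$$

When $X>0$, the loss rate is therefore at least

$$\frac1{kX}\sum_u\ell_ux_u. \tag{2}$$

**Lemma 4.** *The sum of $\ell_t$ over any $n$ consecutive steps in $[1,\tau]$ is at least $k$.*

**Proof.** Let $u$ be the last of these steps. Each of the $k-\ell_u$ sites served at $u$ first received a server at some step $t\in[u-L,u-1]$. At that step it held a server without being served. There are at most $\ell_t$ such sites at step $t$, so $\sum_{t=u-L}^{u-1}\ell_t\ge k-\ell_u$. ∎

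### 5.1 A lower bound for few servers

The first adversary lets the payments grow geometrically, and scales the future payments down each time a server loses a step.

**Theorem 5.** *For all $k,L\ge1$, every deterministic algorithm for farms with $k$ servers and arbitrarily many sites has loss rate at least $E_k/(nE_n)$. In particular,*

$$r(L)\ge r(1,L)\ge1+\frac4{nE_n-4}=1+\frac{4/e-o(1)}L .$$

**Proof.** Fix $\beta>k^k/(k+1)^{k+1}=1/(kE_k)$. Define a nonincreasing sequence by $c_j=1$ for $j\le0$ and

$$c_j=\max\{0,\ c_{j-1}-\beta c_{j-k-1}\}\qquad(j\ge1).$$

We claim that $c_J=0$ for some $J$. Otherwise the ratios $\rho_j=c_j/c_{j-1}$ lie in $(0,1]$ and satisfy

$$\rho_j=1-\frac\beta{\rho_{j-1}\cdots\rho_{j-k}}\qquad(j\ge1).$$

By induction they are nonincreasing. Positivity of $\rho_{j+1}$ gives $\rho_j>\beta$. Their limit $\rho$ thus satisfies $\rho^k(1-\rho)=\beta$. This is impossible, because the maximum of the left side on $[0,1]$ is $k^k/(k+1)^{k+1}$.

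Take $\tau=n(J+2)$ and $\alpha=1+1/n$. Let $T_1\le T_2\le\cdots$ be the list in which step $t$ appears $\ell_t$ times. By Lemma 4 the list has at least $J$ entries. Let $N(t)$ be the number of entries smaller than $t$. The adversary sets

$$x_u=\alpha^u\,c_{N(u-n)}\qquad(2\le u\le\tau).$$

We first bound the loss. If $T_j-n\ge1$, the interval $[T_j-n,T_j-1]$ contains at least $k$ entries, all of index less than $j$. Hence $N(T_j-n)\le j-k-1$. Otherwise $c_{N(T_j-n)}=1$. In both cases $x_{T_j}\ge\alpha^{T_j}c_{j-k-1}$, except at $T_j=1$, where the payment is zero. To avoid this exception we take the list, and hence $N$, to contain only steps $t\ge2$. The list still has at least $J$ entries, and the same argument applies with the cases $T_j-n\ge2$ and $T_j-n<2$. With this definition,

$$\sum_u\ell_ux_u\ge\sum_{j=1}^J\alpha^{T_j}c_{j-k-1}. \tag{3}$$

Next we bound $X$, which is positive since $x_2=\alpha^2$. As $c_J=0$, we have

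$$c_{N(t)}=\sum_{1\le j\le J:\ T_j\ge t}(c_{j-1}-c_j).$$

Exchanging the order of summation, and using $c_{j-1}-c_j\le\beta c_{j-k-1}$, we get

$$X\le\sum_{j=1}^J(c_{j-1}-c_j)\sum_{u\le T_j+n}\alpha^u\le\frac{\alpha^{n+1}}{\alpha-1}\,\beta\sum_{j=1}^J\alpha^{T_j}c_{j-k-1}.$$

Here $\alpha^{n+1}/(\alpha-1)=nE_n$. By (2) and (3), the loss rate is at least $1/(k\beta nE_n)$. Let $\beta$ decrease to $1/(kE_k)$. ∎

### 5.2 A lower bound from indivisibility

Theorem 5 gives a loss rate above $1/n$ exactly when $k\le L$. For larger $k$ we use the fact that the integers $\ell_t$ cannot all equal $k/n$ unless $n$ divides $k$.

**Theorem 6.** *Let $\varphi$ be the fractional part of $k/n$. Every deterministic algorithm for farms with $k$ servers and arbitrarily many sites has loss rate at least*

$$\frac1n+\frac{\varphi(1-\varphi)}{k(n+1)} .$$

**Proof.** Put $\delta_t=\ell_t-k/n$, and let $I_t$ be $1$ if $\delta_t>0$ and $0$ otherwise. The adversary sets $x_u=1$ for $2\le u\le n$ and $x_u=1+I_{u-n}/n$ for $n<u\le\tau$. Below, sums over $t$ range over $[1,\tau-n]$, and $O(1)$ terms depend only on $k$ and $L$.

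By Lemma 4, $S_t=\delta_t+\dots+\delta_{t+L}$ is nonnegative. Hence $\delta_{t+n}=\delta_t+S_{t+1}-S_t\ge\delta_t-S_t$. Also $\sum_u\delta_u=\frac1n\sum_tS_t+O(1)$. Therefore

$$\sum_u x_u\delta_u\ge\frac1n\sum_t\bigl(S_t+I_t(\delta_t-S_t)\bigr)-O(1)\ge\frac1n\sum_t\delta_t^+-O(1).$$

Since $\delta_t+\varphi$ is an integer, $\delta_t^+\ge(1-\varphi)(\delta_t+\varphi)$. Together with $\sum_t\delta_t\ge-O(1)$, this yields

$$\sum_u\ell_ux_u\ge\frac kn X+\frac{\varphi(1-\varphi)}n\,\tau-O(1).$$

Finally, $\tau-1\le X\le(1+1/n)\tau$. Apply (2) and let $\tau\to\infty$. ∎

## 6. MULTIPLE SERVERS

Both algorithms in this section keep a plan whose units end at staggered times. When a unit ends, the plan is extended. Lemma 1 shows that the extension gains about as much for the algorithm as it gains for an offline solution with the same ending times. Each step needs only maximum-weight flow computations within the lookahead window, so it takes time polynomial in $k$ and the size of that window's data.

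### 6.1 The spare server algorithm

Let $k\ge2$, $m=\lceil k/n\rceil$ and $k'=k-m$. Then $1\le k'\le mL$. Choose integers $m_1,\dots,m_L\in[0,m]$ with sum $k'$, and extend them periodically by $m_{u+L}=m_u$.

For each $u$, attach a sink $\sigma_u$ with a zero-weight arc from every node of layer $u$. A *$t$-plan* is a flow from layer $t$ that delivers $m_u$ units to $\sigma_u$ for $t<u\le t+L$, and nothing elsewhere. It has $k'$ units, and its weight is known at time $t$.

At time $1$ the algorithm finds a $1$-plan $P_1$ of maximum weight and allocates servers to its starts. At time $t\ge2$ it proceeds as follows.

**Step 1:** Let $g$ be the part of $P_{t-1}$ from layer $t$ on, without the $m_t$ units that go to $\sigma_t$.

**Step 2:** Let $P_t$ have maximum weight among the $t$-plans whose starts include those of $g$, counted with multiplicity.

**Step 3:** Allocate a server to each start of $P_t$, and one to the layer-$t$ position of each of the $m_t$ removed units.

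This uses $k'+m_t\le k$ servers.

**Theorem 7.** *For $k\ge2$ and $L\ge1$, the spare server algorithm has competitive ratio at most*

$$\frac k{k-\lceil k/(L+1)\rceil}\le1+\frac1L\Bigl(1+\frac{L+1}{k-1}\Bigr).$$

*If $L+1$ divides $k$, its ratio is at most $1+1/L$.*

**Proof.** Let $\Phi_t$ be the maximum weight of a flow from layer $1$ with the deliveries of a $t$-plan. Let $\mathrm{ON}_t$ be the online benefit at step $t$. We claim that for $t\ge2$,

$$\mathrm{ON}_t+\operatorname{wt}(P_t)-\operatorname{wt}(P_{t-1})\ge\Phi_t-\Phi_{t-1}. \tag{4}$$

The allocations at times $t-1$ and $t$ cover all units of $P_{t-1}$. Hence $\mathrm{ON}_t+\operatorname{wt}(g)\ge\operatorname{wt}(P_{t-1})$.

Take a flow attaining $\Phi_t$, and let $f$ be its part from layer $t$ on. The deliveries of $f$ are those of $g$ together with $m_t$ units at $\sigma_{t+L}$. Apply Lemma 1 with $p=m_t$. Only operations of type (a) can occur. Put

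$$\Delta=\operatorname{wt}(g')-\operatorname{wt}(g)=\operatorname{wt}(f)-\operatorname{wt}(f').$$

The flow $g'$ is a candidate in Step 2, so $\operatorname{wt}(P_t)\ge\operatorname{wt}(g)+\Delta$. In the offline flow, replace $f$ by $f'$. This leaves $m_t$ units without a continuation at layer $t$, and we send them to $\sigma_t$. The result has the deliveries of a $(t-1)$-plan, so $\Phi_{t-1}\ge\Phi_t-\Delta$. These three inequalities give (4).

Sum (4) over $2\le t\le\tau$. Since $\operatorname{wt}(P_1)=\Phi_1$ and $\operatorname{wt}(P_\tau)=0$, we get $\mathrm{ON}\ge\Phi_\tau$. Keeping the $k'$ heaviest units of an optimal $k$-unit flow shows that $\Phi_\tau\ge(k'/k)\mathrm{OFF}$. The ratio is thus at most $k/k'$. The second bound follows from $m\le(k+L)/(L+1)$. ∎

### 6.2 The priced exit algorithm

If $k$ is much smaller than $L$, a permanent spare server costs too much. The next algorithm plans with all $k$ servers. Each unit may end anywhere in a block of layers, and it pays a price for every step that it remains in that block.

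Fix an integer $m\in[1,k]$, let $q=\lceil k/m\rceil$, and assume $L>3q$. Put

$$w=\Bigl\lfloor\frac{L+2}{q+1}\Bigr\rfloor\ge3,\qquad \theta_j=1+jw\quad(j\ge0).$$

Block $j$ consists of the layers $\theta_j,\dots,\theta_j+w-1$. Let $V_j$ be the maximum weight of a $k$-unit flow from the first layer of this block to its last. Flows in consecutive blocks can be joined by idle arcs, so

$$\sum_jV_j\le\mathrm{OFF}. \tag{5}$$

The price in block $j$ is

$$\lambda_j=\frac{V_j}{(k-m+1)(w-2)} .$$

In this subsection, the sink $\sigma_j$ has an *exit arc* of weight $-u\lambda_j$ from every node of layer $\theta_j+u$, for $0\le u\le w-3$.

The algorithm keeps a multiset $D$ of $k$ sinks. Initially $D$ consists of copies of $\sigma_0,\dots,\sigma_{q-1}$, at most $m$ of each. To *renew* $\sigma_j$ is to replace one copy of it by $\sigma_{j+q}$. By induction on $j$, at most $m$ copies of $\sigma_j$ are ever present or created in total.

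At time $1$ the algorithm finds a maximum-weight flow from layer $1$ with deliveries $D$, and lets $a_1$ be its starts. At time $t\ge2$ it proceeds as follows.

**Step 1:** Find a maximum-weight flow $g$ from layer $t-1$ with starts $a_{t-1}$ and deliveries $D$. Denote its weight by $H_t(D)$.

**Step 2:** If a unit of $g$ exits to some $\sigma_j$ directly from layer $t-1$, renew $\sigma_j$ and return to Step 1.

**Step 3:** Let $a_t$ be the positions of the $k$ units of $g$ at layer $t$.

After Step 3, every sink in $D$ has exit arcs from some layer $t$ or later. So Step 1 is always feasible. Only the sink of the block containing layer $t-1$ can be renewed at time $t$, so the loop ends. When that sink is renewed, it is the earliest sink in $D$.

The algorithm respects the lookahead. The initial blocks end at layer $qw\le L+1$. If $\sigma_j$ is renewed at time $t$, then $t\ge\theta_j+1$, and block $j+q$ ends at layer $\theta_j+(q+1)w-1\le t+L$.

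Let $\Phi(D)$ be the maximum weight of a flow from layer $1$ with deliveries $D$. The prices are chosen so that exiting one layer too late brings no advantage.

**Lemma 8.** *Let $\sigma_j$ be the earliest sink in $D$. Suppose that one unit is allowed to exit to $\sigma_j$ from layer $\theta_j+w-2$, with weight $-(w-2)\lambda_j$. Then every flow from layer $1$ with deliveries $D$ still has weight at most $\Phi(D)$.*

**Proof.** Let $\pi_0$ be the unit that exits late. At least $k-m$ other units go to later sinks, and so cross all of block $j$. These units and $\pi_0$ together collect at most $V_j$ on service arcs within the block. One of them, say $\pi$, therefore collects at most $V_j/(k-m+1)=(w-2)\lambda_j$ there.

Let $\pi$ exit to $\sigma_j$ from layer $\theta_j$, with weight zero. If $\pi\ne\pi_0$, replace the exit of $\pi_0$ by an idle arc to the node that $\pi$ occupied in layer $\theta_j+w-1$, and let $\pi_0$ follow the former route of $\pi$ from there.

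The new flow has the same deliveries and no late exit. It loses at most $(w-2)\lambda_j$ on service arcs and saves $(w-2)\lambda_j$ on exit arcs. ∎

**Lemma 9.** *If a renewal of $\sigma_j$ at time $t$ changes $D$ to $D'$, then*

$$H_t(D')-H_t(D)\ge\Phi(D')-\Phi(D)-\lambda_j .$$

**Proof.** Write $t-1=\theta_j+u$, where $0\le u\le w-3$. Let $g$ be the flow that caused the renewal, and let $f$ attain $\Phi(D')$. Consider their parts from layer $t$ on.

No sink of $D$ or $D'$ other than $\sigma_j$ can be entered from a layer before $t$. Hence the part of $f$ delivers one more unit to $\sigma_{j+q}$ than the part of $g$, and they agree at all other sinks except possibly $\sigma_j$. Apply Lemma 1 to these parts with $p=1$. Let $\Delta$ be the weight transferred from $f$ to $g$, and reattach the earlier parts of both flows.

Suppose the operation has type (b). Then it cancels a delivery at $\sigma_j$. The modified $g$ has deliveries $D'$, and the modified $f$ has deliveries $D$. Thus $H_t(D')\ge H_t(D)+\Delta$ and $\Phi(D)\ge\Phi(D')-\Delta$, which suffices.

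Suppose the operation has type (a), with the new start at node $v$. Take a unit of $g$ that exits from layer $t-1$, and send it along an idle arc to $v$ instead. This gives a flow with starts $a_{t-1}$ and deliveries $D'$, so

$$H_t(D')\ge H_t(D)+\Delta+u\lambda_j .$$

In the modified $f$, one unit arrives at $v$ and has no continuation. Send it to $\sigma_j$ with weight $-(u+1)\lambda_j$. This is either an ordinary exit or the late exit of Lemma 8. In both cases

$$\Phi(D)\ge\Phi(D')-\Delta-(u+1)\lambda_j .$$

Adding the last two inequalities proves the lemma. ∎

**Theorem 10.** *Let $1\le m\le k$, $q=\lceil k/m\rceil$ and $L>3q$. The priced exit algorithm has loss rate at most*

$$\frac{m(q+1)}{(k-m+1)(L-3q)} .$$

*In particular, loss rate $(1+1/k)/(L-3k)$ is achievable when $L>3k$. Moreover, for all $k$ and $L$, with an absolute implied constant,*

$$r(k,L)\le1+\frac{1+1/k+O(L^{-1/2})}L .$$

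**Proof.** Consider the benefit collected so far plus $H_t(D)-\Phi(D)$. This quantity is zero at the beginning of time $2$. By Lemma 9, a renewal of $\sigma_j$ decreases it by at most $\lambda_j$. It does not decrease when the algorithm executes Step 3 and passes to time $t+1$: the algorithm collects at least the weight of the arcs of $g$ at step $t$, and the rest of $g$ is feasible for $H_{t+1}(D)$.

Eventually every sink in $D$ belongs to a block beyond layer $\tau$. Their prices are zero, so $H_t(D)=0$ and $\Phi(D)=\mathrm{OFF}$. Each sink is renewed at most $m$ times, and (5) gives

$$\mathrm{OFF}-\mathrm{ON}\le m\sum_j\lambda_j\le\frac m{(k-m+1)(w-2)}\,\mathrm{OFF}.$$

The first claim follows from $w-2\ge(L-3q)/(q+1)$. The second is the case $m=1$.

For the last claim take $m=\lceil k/\sqrt L\rceil$. Then

$$q\le\lceil\sqrt L\rceil,\qquad m(q+1)\le k+2m-1\le k+1+\frac{2k}{\sqrt L},\qquad k-m+1\ge k-\frac k{\sqrt L}.$$

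For $L$ above an absolute constant, the loss rate is therefore at most $(1+1/k+O(L^{-1/2}))/L$. Passing to the competitive ratio adds only $O(L^{-2})$. The remaining values of $L$ are absorbed in the implied constant, since $r(k,L)\le r(1)\le4$ by [6, Theorem 3]. ∎

### 6.3 Combining the bounds

**Theorem 11.** *For the web server farm problem with $k\ge1$ servers, lookahead $L\ge1$ and arbitrarily many sites, the following hold.*

1. *$r(k,L)\ge1+1/L$, with equality if and only if $L+1$ divides $k$.*
2. *For every fixed $k$,*
$$1+\frac1{2k+1}\le\frac{E_k}e\le\liminf_{L\to\infty}L\bigl(r(k,L)-1\bigr)\le\limsup_{L\to\infty}L\bigl(r(k,L)-1\bigr)\le1+\frac1k .$$
3. *$L\bigl(r(k,L)-1\bigr)=1+O(k^{-1/3})$, uniformly in $L$.*

**Proof.** Part 1 follows from Theorems 6 and 7. Part 2 follows from Theorems 5 and 10. Its leftmost inequality holds because $\ln(1+1/k)\ge2/(2k+1)$ gives $E_k/e\ge e^{1/(2k+1)}$. In part 3 the lower bound is part 1. For the upper bound, use Theorem 7 when $L<k^{2/3}$ and Theorem 10 otherwise. ∎
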